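# Obvious Barter Exchange via Inviters and Descendants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a barter market that grows by invitation, the TTC-Invitation mechanism lets each agent choose only among the goods of her neighbors and descendants. This restriction was introduced to encourage invitations. We ask whether hiding goods can also make trading obviously strategy-proof (OSP). For a fixed set of participants with strict preferences, we show that an OSP, individually rational mechanism that is Pareto optimal relative to the available goods exists exactly when, in some acyclic invitation network, every good an agent could receive belongs to one of her inviters or descendants. We then determine the cost of obviousness for $n$ agents with independent, uniformly random preferences. Every OSP and individually rational mechanism gives, in expectation, only $O(k\log(2n/k))$ agents one of their $k$ favorite goods. Thus $O(\log n)$ agents get their first choice, against $(n+1)/2$ under Top Trading Cycles. The bound is tight for every $k$, and on a tree network that we construct it is attained with incentives to invite.

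## 1 Introduction

People who join a swap at a friend's request rarely study its rules. They need to see at once that an honest answer cannot hurt them. Obvious strategy-proofness (Li 2017) expresses this need: whenever an agent is asked a question, the worst result of answering honestly must be at least as good as the best result of lying. The Top Trading Cycle (TTC) algorithm (Shapley and Scarf 1974) fails this test with three agents (Li 2017).

Zheng et al. (2020) modified TTC for a different reason. To encourage invitations, their TTC-Invitation (TTCI) mechanism shows an agent only the goods of her neighbors and of her descendants, the agents who cannot reach the organizer without her. In this paper we ask which goods can be shown if trading is to be obvious, and how much is lost by hiding the others.

The first answer is that descendants are exactly the right notion. Obvious, individually rational and Pareto optimal trading is possible if and only if the usable goods of each agent belong to her inviters and descendants in some acyclic invitation network (Theorem 3). This can be tested in polynomial time. In particular, TTCI on an undirected network is OSP if and only if the network without the organizer is a forest.

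The second answer covers every OSP and individually rational mechanism, including those that hide goods adaptively or do not use trading cycles. Under independent uniform preferences, the best achievable expected number of agents who get one of their $k$ favorite goods is $\Theta(k\log(2n/k))$ (Theorems 2 and 4). Not trading at all achieves $k$. It follows that the expected average rank is $\Omega(n)$, whereas under TTC it is about $\ln n$ (Knuth 1996).

Work on exchange in networks has used ordinary dominant strategies. Kawasaki et al. (2021) showed that the parent-and-descendants rule is incentive compatible on trees. Yang et al. (2022), Zhang and Tang (2023), and Song, Yang, and Zhao (2025) gave agents more choice or allowed more general networks.

Work on obviousness in matching has mainly imposed efficiency. Bade and Gonczarowski (2017) characterized the Pareto optimal OSP rules on the full domain. Troyan (2019) and Mandal and Roy (2022) studied the priority and ownership structures under which trading cycles are OSP. Bade (2019) obtained an OSP exchange, the crawler, for single-peaked preferences, and Huang and Tian (2024) studied its variants with limited distances. We know of no earlier characterization for arbitrary available sets, and of no earlier bound on the ranks achievable by all OSP and individually rational mechanisms.

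We borrow three ideas. Lemma 1 is a form of the clinch-or-pass argument of Bade and Gonczarowski (2017) and Pycia and Troyan (2023). Our merging procedure is the reduction of flow graphs due to Hecht and Ullman (1972; 1974), who related it to dominators. Our order of questions resembles the crawler's.

## 2 The Model

There is an organizer $o$ and a set $N=\{1,\dots,n\}$ of agents. Each agent owns one good, and we write $j$ for the good of agent $j$. The *type* $t_i$ of agent $i$ is a strict order on the goods. A *matching* is a permutation of $N$, and a *mechanism* $f$ maps type profiles to matchings. It is *individually rational* (IR) if $f_i(t)\succeq_{t_i} i$ for all $i$ and $t$.

Agent $i$ may be given an *available set* $\mathcal G_i\subseteq N$ with $i\in\mathcal G_i$. A matching $\mu$ is *feasible* if $\mu(i)\in\mathcal G_i$ for all $i$. A mechanism is *Pareto optimal* (PO) for these sets if its output is always feasible and is never Pareto dominated by a feasible matching.

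TTC with available sets lets every remaining agent point to her favorite remaining available good, executes a cycle, removes it, and repeats. It is IR, PO and strategy-proof, and its outcome does not depend on the order in which cycles are removed.

The *availability graph* has an arc $i\to j$ for each $j\in\mathcal G_i\setminus\{i\}$. A good $j\in\mathcal G_i$ is *usable* for $i$ if $j=i$ or this arc lies on a cycle. Deleting unusable goods changes neither the feasible matchings nor the TTC outcome.

An *invitation network* is a directed graph on $N\cup\{o\}$ in which every agent is reachable from $o$. An arc from $u$ to $v$ means that $u$ invites $v$.

- $I_i\subseteq N$ is the set of agents who invite $i$.
- $D_i$ is the set of *descendants* of $i$: the agents $j$ such that every path from $o$ to $j$ contains $i$. In particular, $i\in D_i$.

In an undirected social network, $I_i$ is the set of neighbors of $i$ other than $o$, and TTCI is TTC with $\mathcal G_i=I_i\cup D_i$.

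**Definition 1** (Hierarchical). Available sets are *hierarchical* if there is an acyclic invitation network on $N\cup\{o\}$ in which every usable good of every agent $i$ lies in $I_i\cup D_i$.

This network need not be the actual social network.

**Definition 2** (Obvious Strategy-Proofness). A *questionnaire* for $f$ is a finite rooted tree whose nodes $h$ carry nonempty sets of profiles $T(h)=\prod_i T_i(h)$. The root carries all profiles. At each internal node one agent $i$ moves: the children partition $T_i(h)$ and leave the other factors unchanged. On each leaf, $f$ is constant. The mechanism is *OSP* if it has a questionnaire such that
$$f_i(t)\succeq_{t_i} f_i(t')\tag{1}$$
whenever $i$ moves at $h$, $t,t'\in T(h)$, and $t_i,t'_i$ go to different children.

This is equivalent to Li's definition (Bade and Gonczarowski 2017, Theorem 3.1), and it implies strategy-proofness. Obviousness here concerns trading among given participants. We judge invitations by ordinary dominance.

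**Definition 3** (Random Market). In the *random market*, types are independent and uniformly distributed. We write $X_k$ for the number of agents who receive one of their $k$ favorite goods among all $n$.

## 3 Obviousness in Social Networks

On a complete network TTCI is TTC, so it is not always OSP. This section gives two tools for locating the failure.

For disjoint sets of goods $U$ and $C\ne\emptyset$, let $K(U,C)$ be the set of types that rank some good of $U$ above every good of $C$. A *state* is a product $K=\prod_j K_j$ in which every agent $j$ is of one of two kinds:

- *decided*: $K_j$ is a single type;
- *undecided*: $K_j=K(U_j,C_j)$, where $U_j\neq\emptyset$ and $j\in C_j$.

A good $b$ is *secure* for $j$ on $K$ if some $s_j\in K_j$ satisfies $f_j(s_j,s_{-j})=b$ for all $s_{-j}\in K_{-j}$.

We write $\langle b\rangle$ for a type that ranks $b$ first and the agent's own good second. If $b\in U_j$, this type lies in $K_j$. Under an IR mechanism it receives $b$ or $j$.

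**Lemma 1.** *Let $f$ be OSP and let $K$ be a state with an undecided agent. Suppose that $U_j\subseteq f_j(K)\subseteq U_j\cup C_j$ for every undecided $j$. Then some undecided $j$ has a secure good in $U_j$.*

*Proof.* Suppose not, and let $h$ be the deepest node with $K\subseteq T(h)$. If $h$ is a leaf, then $f$ is constant on $K$ and every good in $f_j(K)$ is secure, a contradiction. So the mover $j$ at $h$ splits $K_j$, and she is undecided.

For $b\in U_j$, choose a profile in $K$ that gives $b$ to $j$, and let $h_b$ be the child containing it. Let $s_j\in K_j$ be any type whose best good in $U_j$ is $b$. Then $b$ is also its best good in $f_j(K)$. If $s_j$ did not go to $h_b$, inequality (1) would make $b$ secure. So all such types go to $h_b$. As the chosen profile was arbitrary, every profile in $K$ that gives $b$ to $j$ lies in $T(h_b)$.

Since $K_j$ is split, $h_b\ne h_c$ for some $b,c\in U_j$. A type that ranks $b$ first and $c$ second goes to $h_b$. By (1), it receives $b$ or $c$ against every profile in $K_{-j}$. It cannot receive $c$ outside $h_c$. Hence $b$ is secure, a contradiction. ∎

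The second tool groups the agents into *clusters*, each with a *head*.

> **Merging Procedure**
>
> 1. Initially every agent is the head of a singleton cluster.
> 2. Suppose that $v$ is the head of a cluster $Q$, and that $\mathcal G_v\setminus Q$ is nonempty and contained in one other cluster $B$. Record $J_v=\mathcal G_v\setminus Q$ and $Q_v=Q$. Replace $Q$ and $B$ by their union, with the head of $B$ as its head.
> 3. Repeat Step 2 while it applies.

Two facts follow by induction on the merges. They remain true if available sets shrink between merges.

- **(M1)** Once a cluster is formed, each member other than its head has all her available goods in that cluster.
- **(M2)** The arcs $v\to u$ with $u\in J_v$ form an acyclic graph. Every maximal walk along them that starts in a cluster visits the head of that cluster.

For (M2), note that a merge adds arcs only from the head of $Q$ into $B$, and no earlier arc leaves $B$.

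## 4 Impossibility Results

### 4.1 Which goods can be shown

**Theorem 1.** *If some mechanism is OSP, IR and PO for given available sets, then these sets are hierarchical.*

*Proof.* Let $f$ be such a mechanism. Delete the unusable goods, so that no arc joins different strong components of the availability graph. Run the merging procedure. Each cluster lies in one strong component. There are two cases.

*Case 1: every strong component is a single cluster.* Let $o$ invite the final heads, and let $u$ invite $v$ whenever $u\in J_v$. By (M2), this is an acyclic invitation network. A path from $o$ to a member of $Q_v$, read backwards, visits $v$. So each non-head satisfies $\mathcal G_v\subseteq J_v\cup Q_v\subseteq I_v\cup D_v$. Likewise, the cluster of a final head consists of her descendants and contains her available set. The sets are hierarchical.

*Case 2: some strong component $S$ contains several clusters.* We show that this cannot happen. Each cluster in $S$ has an outgoing arc, which starts at its head by (M1). Since no merge applies, every head in $S$ has available goods in at least two other clusters.

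For a non-head $j\in S$, put $U_j=J_j$. For a head $j\in S$, let $U_j$ be her available goods outside her cluster. These sets are nonempty. In the graph on $S$ with arcs from each $j$ to $U_j$, take a strong component $W$ with no outgoing arc. Define a state $K$ as follows. Each $j\in W$ is undecided with the sets $U_j$ and $C_j=N\setminus U_j$. Every other agent is decided and ranks her own good first.

Let $j\in W$ and $b\in U_j$. Choose pointers $p(x)\in U_x$ for $x\in W$ so that $j\to b$ lies on a cycle of pointers, and give each $x\in W$ the type $\langle p(x)\rangle$. An IR matching executes some of the pointer cycles and nothing else. By PO, $f$ executes all of them. Hence $U_j\subseteq f_j(K)$.

By Lemma 1, some $j\in W$ has a secure good $b\in U_j$. Let $Q$ be her cluster. For each $x\in W\setminus\{j\}$ choose $p(x)\in U_x$, with $p(x)\notin Q$ if $x$ is a head. Give $x$ the type $\langle p(x)\rangle$, and give $j$ a type that secures $b$. By IR, the trading cycle of $j$ is $j,b,p(b),p(p(b)),\dots$.

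By (M2) this cycle contains a head, so it meets at least two clusters. It must therefore enter $Q$ from outside. By (M1), it does so through a head $x\notin Q$ with $p(x)\in Q$. This contradicts the choice of $p$. ∎

### 4.2 How much can be traded

We now drop Pareto optimality and fixed available sets.

**Theorem 2.** *For every OSP and IR mechanism and every $1\le k\le n$, in the random market*
$$\mathbb E[X_k]\le k\bigl(13+12\lceil\log_2(n/k)\rceil\bigr).$$

The proof attaches a forest of merges to each profile. An agent with many options usually receives a good far from her in this forest, but the total distance that goods travel is small.

Consider a forest of rooted binary trees with $n$ leaves in total. The *weight* $w(x)$ of an internal node is the smaller of the numbers of leaves below its two children. For leaves $j,a$ of one tree, let $d(j,a)$ be the total weight of the internal nodes on the path between them.

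**Lemma 2.** *For all integers $r\ge0$ and $R\ge1$:*

1. *each leaf $j$ has at most $2r+1$ leaves $a$ with $d(j,a)\le r$;*
2. *$\sum_x\min(w(x),R)\le n(\lceil\log_2R\rceil+1)$.*

*Proof.* (1) First, at most $r+1$ leaves are reached from a node $x$ by downward paths of weight at most $r$, counting the weight of $x$. This is clear if $x$ is a leaf or $w(x)>r$. Otherwise the smaller child contributes at most $w(x)$ leaves, and by induction the other contributes at most $r-w(x)+1$.

Let $x_1,x_2,\dots$ be the successive ancestors of $j$, and put $W_l=w(x_1)+\dots+w(x_l)$. Let $q$ be the last index with $W_q\le r$. If there is none, only $j$ is counted. Otherwise let $l\le q$ be the last index such that the child of $x_l$ containing $j$ has exactly $w(x_l)$ leaves. The index $1$ has this property.

That child contributes at most $W_l$ leaves. The other child of $x_l$ contributes at most $r-W_l+1$. Each $x_s$ with $l<s\le q$ adds at most $w(x_s)$ leaves, in total at most $r-W_l$. The sum is at most $2r+1$.

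(2) The minimal subtrees with at least $R$ leaves are disjoint, so there are at most $n/R$ of them. Hence at most $n/R$ nodes have weight at least $R$, and together they contribute at most $n$. For every other internal node, charge one unit to each leaf below a smaller child. Each charge to a leaf occurs at a subtree with fewer than $R$ leaves, and this size at least doubles between charges. So a leaf is charged at most $\lceil\log_2R\rceil$ times. ∎

*Proof of Theorem 2.* Let $f$ be OSP and IR.

**Step 1: a forest for each profile.** Fix a profile $t$. We maintain a state $K$ containing $t$, sets $U_j$ and $C_j$ for all agents, and a partition into clusters.

To *test* agent $j$, we check whether $t_j\in K(U_j,C_j)$. If so, she is undecided and $K_j=K(U_j,C_j)$. If not, she becomes decided, and we set $K_j=\{t_j\}$ and $U_j=\emptyset$.

Start with singleton clusters, $U_j=N\setminus\{j\}$ and $C_j=\{j\}$, and test everyone. While some agent is undecided, do the following, making all choices by a fixed rule that depends only on the current state, sets and clusters.

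1. Continue the merging procedure, with $\mathcal G_j=U_j\cup C_j$, until no merge applies.
2. Choose an undecided $j$ and a good $b\in U_j$ that is either outside $f_j(K)$ or secure for $j$ on $K$.
3. Remove $b$ from $U_j$. If $b$ is secure, add it to $C_j$. Test $j$.

The sets $K_j$ and $U_j\cup C_j$ only shrink. We claim that the following hold throughout, for every $j$.

- **(a)** $f_j(K)\subseteq U_j\cup C_j$.
- **(b)** $f_j(s)\succeq_{s_j}c$ for all $c\in C_j$, all $s_{-j}\in K_{-j}$ and all types $s_j$.
- **(c)** $C_j$ is contained in the cluster of $j$.

Given (a), Lemma 1 shows that the choice in item 2 is always possible. The process ends because $\sum_j|U_j|$ decreases.

Property (b) holds for $c=j$ by IR. It holds for a secure good by strategy-proofness, and it persists as $K$ shrinks.

Property (a) is preserved by the update in item 3. When $j$ becomes decided, her best good in $U_j\cup C_j$ lies in $C_j$. By (a) and (b) she receives it, so emptying $U_j$ also preserves (a).

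For (c), let $b\in U_j$ be secure when no merge applies. If $j$ is not a head, then $b$ is in her cluster by (M1). Suppose that $j$ is the head of $Q$. Every other undecided head $v$ has a good $p(v)\in U_v\setminus Q$, since otherwise (c) shows that her cluster could merge into $Q$. Give each such $v$ the type $\langle p(v)\rangle$, give $j$ a type that secures $b$, and complete the profile within $K$.

At this profile, non-heads and decided heads receive goods from their own clusters, by (a), (c) and (M1). Each undecided head $v\ne j$ receives $p(v)$ or $v$. So no agent outside $Q$ receives a good from $Q$. These agents therefore take all the goods outside $Q$, and $b\in Q$. This proves (c).

The merges form a binary forest whose leaves are the agents and whose nodes are all the clusters ever formed. Let $d_t$ be its distance, and let $\mu=f(t)$. By (a) and (c), agent $j$ and the good $\mu(j)$ are in one cluster from the moment $j$ is decided.

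**Step 2: goods do not travel far.** By (a) and (M1), in any cluster ever formed, only the head can receive a good from outside. As $\mu$ is a permutation, at most one good leaves the cluster. So each edge of the forest lies on at most two of the paths from $j$ to $\mu(j)$. An internal node has at most three edges, and a path through it uses two of them. So it lies on at most three paths. By Lemma 2(2), for every integer $R\ge1$,
$$\sum_j\min\bigl(d_t(j,\mu(j)),R\bigr)\le 3n(\lceil\log_2R\rceil+1).\tag{2}$$

**Step 3: many options force a long journey.** Fix $j$ and $t_{-j}$. Let $M_j=\{f_j(s_j,t_{-j}): s_j\text{ is a type}\}$ be the *menu* of $j$. By strategy-proofness she receives her favorite good in $M_j$, so $\mu(j)$ is uniform on $M_j$.

Until $j$ is decided, the process uses $t_j$ only through the results of her tests. The runs for different $t_j$ therefore follow one common sequence of steps, and each leaves it when $j$ is decided. Let $d^*$ be the distance in the forest built by the last run to leave, at the moment it leaves.

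In every run, the path from $j$ to $\mu(j)$ already exists when $j$ is decided, and later merges do not change its weight. Hence $d_t(j,\mu(j))=d^*(j,\mu(j))$, where $d^*$ depends only on $t_{-j}$.

List $M_j$ as $a_0,a_1,\dots$ in order of increasing distance from $j$. Lemma 2(1) gives $d^*(j,a_s)\ge s/2$. Put $m=\min(|M_j|,R)$. The sequence $\min(d^*(j,a_s),R)$ is nondecreasing, so its average is at least the average of its first $m$ terms. Thus
$$\mathbb E\bigl[\min(d_t(j,\mu(j)),R)\mid t_{-j}\bigr]\ge\frac1m\sum_{s=0}^{m-1}\frac s2=\frac{\min(|M_j|,R)-1}{4}.$$
Together with (2), this gives
$$\mathbb E\sum_j\min(|M_j|,R)\le n\bigl(13+12\lceil\log_2R\rceil\bigr).\tag{3}$$

**Step 4: ranks.** Take $R=\lceil n/k\rceil$, so that $\lceil\log_2R\rceil=\lceil\log_2(n/k)\rceil$. Given $t_{-j}$, the probability that $M_j$ contains one of the $k$ favorite goods of $j$ is at most
$$\min(1,k|M_j|/n)\le\frac kn\min(|M_j|,R).$$
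Summing over $j$ and applying (3) proves the theorem. ∎

**Corollary 1.** *In the random market with $n\ge256$, every OSP and IR mechanism has expected average rank at least $n/512$.*

*Proof.* Take $k=\lfloor n/256\rfloor$. Then $n/k<512$, so $\mathbb E[X_k]\le121k<n/2$. Every agent not counted by $X_k$ receives a good of rank greater than $n/256$. ∎

By averaging, both bounds also hold for lotteries over OSP and IR mechanisms. For comparison, ranks under unrestricted TTC are distributed as under serial dictatorship (Knuth 1996), which gives $\mathbb E[X_1]=(n+1)/2$.

## 5 The Backward Scan Mechanism

### 5.1 A starter

Consider TTCI on the line $o,1,2,3$. Agent 3 sees only one good besides her own, so she risks nothing by saying whether she prefers it. If she does, agent 2 can have good 3 for certain. Agent 2 may then wait for good 1, because good 3 will still be there if she is refused. In general, an agent should be questioned only after her descendants have committed to trading toward her.

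### 5.2 The mechanism

Suppose that the available sets are hierarchical, and delete the unusable goods. Fix a network as in Definition 1, and order the agents so that inviters precede their invitees. An agent's *favorite* is her best remaining available good.

> **Backward Scan**
>
> While agents remain:
>
> 1. Go through the remaining agents from last to first, asking each agent $i$ whether her favorite lies in $D_i$. Stop at the first agent $i$ who says yes.
> 2. Agent $i$ names her favorite. Its owner names her own favorite, and so on, until good $i$ is named.
> 3. Give each of these agents the good she named, and remove them.

Only answers consistent with an agent's earlier answers are allowed.

For example, let $o$ invite 1, let 1 invite 2 and 3, and let both 2 and 3 invite 4.

| Agent | $I_i\cup D_i$ | Preference |
|---|---|---|
| 1 | $\{1,2,3,4\}$ | $4\succ2\succ3\succ1$ |
| 2 | $\{1,2\}$ | $1\succ2$ |
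| 3 | $\{1,3\}$ | $1\succ3$ |
| 4 | $\{2,3,4\}$ | $3\succ2\succ4$ |

Agents 4, 3 and 2 say no. Agent 1 says yes and names 4, who names 3, who names 1. In the second round, agent 2 keeps her good.

## 6 Properties of Backward Scan

We first complete the characterization, and then show that Theorem 2 is tight.

**Theorem 3.** *For any available sets, the following are equivalent.*

1. *The sets are hierarchical.*
2. *TTC with these sets is OSP.*
3. *Some mechanism is OSP, IR and PO for these sets.*

*These conditions can be tested in polynomial time.*

*Proof.* Clearly (2) implies (3), and Theorem 1 shows that (3) implies (1). Assume (1) and run Backward Scan. The first remaining agent in the order has no remaining inviter, so someone says yes in every round.

The members of $D_i\setminus\{i\}$ come after $i$, and all their inviters lie in $D_i$. When $i$ is questioned in Step 1, each of her remaining proper descendants has just said no, so each of their favorites belongs to an inviter. As the network is acyclic, following favorites from any remaining $a\in D_i$ leads to $i$. Hence Step 2 ends with a top trading cycle, and the outcome is that of TTC.

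We check (1) of Definition 2. An agent who says yes or names a good receives her favorite, whatever consistent answers follow. No other answer can give her a better good.

Now suppose that $i$ says no. Any profile at which she says yes gives her a remaining available good $a\in D_i$. At every profile consistent with the answers so far, there is a path of favorites from $a$ to $i$. This path stays intact while $i$ remains, because a cycle that contains one of its agents also contains $i$. So $a$ is still present in the round when $i$ leaves, and she receives a good at least as good as $a$. This proves (2).

Finally, the conditions hold exactly when the merging procedure ends in Case 1 of the proof of Theorem 1. This is a polynomial-time test. ∎

**Corollary 2.** *TTCI on a connected undirected network $G$ is OSP if and only if $G-o$ is a forest.*

*Proof.* Suppose that $G-o$ is a forest. In each component, choose one neighbor of $o$, let $o$ invite her, and direct all edges away from her. Every path of the resulting tree is a path of $G$, so each descendant in $G$ remains a descendant. Each neighboring agent becomes a parent or a child. So the sets of TTCI are hierarchical.

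Suppose instead that $G-o$ contains a cycle. Consecutive agents on it have each other's goods as usable goods. Assume that a network as in Definition 1 exists, and order it so that inviters come first. Let $v$ be the last agent of the cycle, and let $u,w$ be her two neighbors on it, with $u$ before $w$. Since $u\notin D_v$, we have $u\in I_v$. Since $v\notin I_w$, we have $v\in D_w$. But a path from $o$ to $u$, followed by the arc to $v$, avoids $w$. This is a contradiction. ∎

For the lower bound we use another description of TTC. Fix an agent $i$ and remove cycles that avoid $i$ for as long as possible, in an order that does not depend on $t_i$. Call the remaining agents the *survivors for $i$*. The pointers of all other survivors lead to $i$, so $i$ receives her best available good among the survivors.

**Lemma 3.** *Let $i\notin Z\subseteq N$. Suppose that every cycle of the availability graph that avoids $i$ is contained in $Z$ or disjoint from $Z$. Then under TTC, deleting the agents in $Z$ and their goods cannot benefit $i$.*

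*Proof.* List the cycles removed when computing the survivors for $i$ in the full market. Those disjoint from $Z$ can be removed in the same order in the smaller market, since their members have the same favorites at the corresponding steps. After this, only survivors of the full market are left, and further removals can only shrink that set. ∎

**Theorem 4.** *There is a constant $c>0$ with the following property. For all $1\le k\le n$, there are a tree network on $n$ agents and available sets for which TTC is OSP and IR, and*
$$\mathbb E[X_k]\ge c\,k\log(2n/k)$$
*in the random market. If the goods of absent agents are deleted from these sets, then inviting all children and reporting truthfully is a dominant strategy.*

The construction lets each leaf of a tree compete for a logarithmic number of buyers.

*Proof.* Every IR mechanism has $\mathbb E[X_k]\ge k$, since an agent's own good is among her $k$ favorites with probability $k/n$. Put $L=\lfloor\log_4(n/(34k))\rfloor$. If $L<1$, a star centered at $o$ with no trade suffices. Assume $L\ge1$.

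**Construction.** A *block* contains a complete 4-ary tree of *captains*, with leaves at height $0$ and root at height $L$. Each captain $v$ of height $\ell\ge1$ has a *collector* $x_v$ and a set $Y_v$ of $2^{\ell+5}$ *relays*. Besides her own good, each agent sees the following.

- A relay in $Y_v$ sees $v$.
- A captain sees her collector, if she has one, and the relays of her parent, if she has a parent.
- The collector $x_v$ sees all the leaves below $v$.

A block has fewer than $(\frac43+\frac13+32)4^L<34\cdot4^L$ agents. Form $\lfloor n/(34\cdot4^L)\rfloor\ge n/(68\cdot4^L)$ blocks. Leftover agents see only their own goods.

In the social network, $o$ is the parent of the root captains and the leftover agents. Each captain of positive height is the parent of her relays, her collector and her four child captains.

**Obviousness.** Consider the following auxiliary network. The organizer invites the root captains and the leftover agents. Each captain $v$ of positive height invites $Y_v$, every relay in $Y_v$ invites the child captains of $v$, and the leaves below $v$ invite $x_v$. This network is acyclic, and $x_v\in D_v$. All other available goods are an agent's own or an inviter's. By Theorem 3, TTC is OSP.

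**Invitations.** Only a captain $i$ of positive height has anyone to invite. Every cycle through one of her relays or her collector contains $i$. The only arcs leaving the branch of one of her child captains lead to $Y_i$. So a cycle that avoids $i$ lies within one child's branch or misses all of them. This remains true when other agents are absent. By Lemma 3, withholding invitations cannot benefit $i$. With strategy-proofness, this proves the last assertion.

**Ranks.** Call a relay in $Y_w$ *willing* if she prefers good $w$ to her own. Call a child captain of $w$ *willing* if she prefers the good of some willing relay in $Y_w$ both to her own good and to her collector's, if she has one.

Let $w$ have height $h$, and let $B$ be the number of her willing relays. Then $B$ is binomial with parameters $2^{h+5}$ and $1/2$. A child captain of $w$ is unwilling with probability at most
$$\mathbb E\Bigl[\frac2{B+1}\Bigr]\le\frac4{2^{h+5}+1}<2^{-h-3}.$$

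Say that a captain *trades upward* if TTC gives her a relay's good. That relay then receives the good of the captain's parent, so at most one of four siblings trades upward. By symmetry, each does so with probability at most $1/4$. A root captain never does.

Fix a captain $v$ of positive height and a leaf $u$ below her. With probability at least $\frac12-\frac14-\frac18=\frac18$, all of the following hold:

- $v$ prefers good $x_v$ to her own;
- $v$ does not trade upward;
- every captain on the path from $u$ to $v$, other than $v$, is willing.

We claim that $u$ is then a survivor for $x_v$. While the survivors are computed, $x_v$ stays, so $v$ points to $x_v$ or to a relay. She could be removed only by trading upward, and so she survives.

Now let a captain $w$ survive. Her willing relays always point to her, so they survive too. A willing child captain of $w$ therefore always points into $Y_w$. Any cycle containing that child contains $w$, so the child survives. Induction down the path proves the claim.

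Let $m_v$ be the number of leaves below $v$ that survive for $x_v$. By the claim, $\sum_v\mathbb E[m_v]\ge L4^L/8$ in each block. The surviving leaves do not depend on the type of $x_v$, and $m_v\le4^L\le n/k$. Given the other agents' types, $x_v$ therefore receives one of her $k$ favorite goods with probability at least
$$1-(1-k/n)^{m_v}\ge\frac{km_v}{2n}.$$
Summing over all collectors,
$$\mathbb E[X_k]\ge\frac k{2n}\cdot\frac n{68\cdot4^L}\cdot\frac{L4^L}8=\frac{kL}{1088}.$$
Together with $\mathbb E[X_k]\ge k$, this proves the theorem. ∎

## 7 Conclusions and Future Work

Showing an agent the goods of her descendants was proposed as a reward for inviting. We have shown that descendants, together with inviters in an acyclic network, also describe exactly when trading can be OSP, IR and Pareto optimal relative to the available goods. In the random market, TTC with suitable sets of this kind maximizes $\mathbb E[X_k]$ among all OSP and IR mechanisms, up to a constant factor. Even so, only $\Theta(\log n)$ agents get their first choice in expectation.

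Our constants are far apart, and the lower bound uses a network of our own design. It remains open how much obvious trade a given social network supports when invitation incentives are required. It would also be interesting to treat correlated preferences, since the proof of Theorem 2 uses that each agent's choice from her menu is uniform.
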